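# The Price of Orthogonality in Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal random features often estimate the entries of a radial basis function (RBF) kernel matrix more accurately than iid features, and this yields better upper bounds on their spectral error. We ask whether the actual errors compare in the same way. We count the features needed for a given spectral accuracy as the failure probability tends to zero. In this limit orthogonality can cost a factor arbitrarily close to two, and two is the exact supremum over RBF kernels, datasets and regularizers in every dimension $n\ge2$. For Gaussian and Matérn kernels, regular grids force a factor approaching $2n/(n+1)$.

As $n\to\infty$ the loss disappears, up to any fixed slack in the accuracy, on datasets within a constant factor of the hardest ones for iid features. This follows from a new inequality: for a positive function with a bounded ratio of maximum to minimum, the Brascamp–Lieb exponent of a random orthonormal basis improves from $2$ to $1+O(\log n/n)$. This is sharp up to the logarithm. Finally, we give noiseless ridge regression problems where orthogonality improves every off-diagonal kernel entry and increases the risk by an unbounded factor.

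## 1 INTRODUCTION

Random Fourier features (Rahimi and Recht, 2007) replace a kernel matrix by a low-rank random estimate. Yu et al. (2016) found that drawing the frequencies in orthogonal blocks reduces the mean squared error (MSE) for the Gaussian kernel. Choromanski et al. (2018) studied this effect for other RBF kernels and carried it to downstream tasks. Their Theorems 5.4 and 5.5 bound the probability of a poor spectral approximation, and of a large ridge regression risk, by a multiple of

$$B=\sum_{i,j}\mathrm{MSE}\big(\hat K(x_i,x_j)\big).$$

When orthogonality lowers $B$, it lowers both bounds.

These theorems compare upper bounds. The natural strengthening would compare the failure probabilities themselves. Lin et al. (2020) took a step in this direction by comparing exponential moments for monotone functions of a single projection $|\langle w,z\rangle|$. Spectral error, however, involves oscillating functions of many projections. Reid et al. (2025) observed in experiments that lower pointwise variance need not improve downstream performance.

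Two questions remain. Can orthogonal features need more samples than iid features, and how many more? Does a large dimension protect against such a loss? We answer both at the level of exponential rates of failure. The results are as follows.

- In §3: The worst-case loss is exactly a factor of two in every dimension $n\ge2$. The upper bound follows quickly from a known inequality, and our contribution is the matching family of examples. They are grids of $N$ points, and a loss occurs for every regularizer $\lambda=N^{-\gamma}$ with $0<\gamma<1/2$. This is the range $\lambda\gg N^{-1/2}$ singled out by Choromanski et al. (2018).
- In §4: For any function of bounded oscillation, a random orthonormal basis obeys the iid exponential moment bound up to a factor $1+O(\log n/n)$ in the exponent. Consequently the loss vanishes in high dimension on hard datasets, up to a fixed slack in the accuracy.
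- In §5: In odd dimensions, entrywise superiority does not bound the ratio of the two ridge regression risks.

Theorems 3.2 and 4.1 are the main results. All proofs are in the Appendix.

## 2 RANDOM FOURIER FEATURES AND SPECTRAL ERROR

Let $n\ge2$. An RBF kernel on $\mathbb R^n$ has the form $K(x,y)=\mathbb E_{w\sim\mu}\cos\langle w,x-y\rangle$, where $\mu$ is a rotation-invariant probability measure. The Gaussian kernel has $\mu=\mathcal N(0,I)$. The *Bessel kernel* has $\mu=\sigma$, the uniform measure on $S^{n-1}$. For $n=3$ it is the sinc kernel of Choromanski et al. (2018).

Fix a dataset $x_1,\dots,x_N$ with kernel matrix $\mathbf K$. Given $m=kn$ frequencies, put

$$\hat{\mathbf K}=\frac1m\sum_{i=1}^m\mathbf Z(w_i),\qquad \mathbf Z(w)=\big[\cos\langle w,x_j-x_l\rangle\big]_{j,l}.$$

Each $\mathbf Z(w)$ is positive semidefinite with trace $N$.

For *iid features*, the $w_i$ are independent with law $\mu$. For *orthogonal features*, they form $k$ independent blocks $(R_1u_1,\dots,R_nu_n)$. Here $u_1,\dots,u_n$ are the columns of a Haar orthogonal matrix, and the $R_i$ are independent copies of $\|w\|$, independent of that matrix.

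For $\lambda>0$, the spectral error of Avron et al. (2017) is

$$\hat\Delta=\|\mathbf W(\hat{\mathbf K}-\mathbf K)\mathbf W\|,\qquad \mathbf W=(\mathbf K+\lambda N\mathbf I)^{-1/2}.$$

It is the least $\Delta$ for which $\hat{\mathbf K}+\lambda N\mathbf I$ lies between $(1\pm\Delta)(\mathbf K+\lambda N\mathbf I)$.

**Definition 2.1 (Rate and price).** For $\Delta>0$ and either scheme, the *rate* is

$$I(\Delta)=\liminf_{k\to\infty}-\frac1m\log\mathbb P[\hat\Delta\ge\Delta].$$

The *price of orthogonality* is $I^{\rm iid}(\Delta)/I^{\rm ort}(\Delta)$, when these rates are finite.

Let $m(\delta)$ be the number of features from which the failure probability stays below $\delta$. For a finite positive rate, $\limsup_{\delta\to0}m(\delta)/\log(1/\delta)=1/I$. The price is therefore a ratio of feature counts at high confidence.

## 3 THE WORST-CASE PRICE OF ORTHOGONALITY

**Theorem 3.1.** *For every $n\ge2$, RBF kernel, dataset and $\lambda,\Delta>0$,*

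$$I^{\rm ort}(\Delta)\ge\tfrac12I^{\rm iid}(\Delta).$$

*For each $n\ge2$ and $\Delta\in(0,1)$, the supremum of the price over datasets and $\lambda$ equals $2$ for the Bessel kernel. It is at least $2n/(n+1)$ for the Gaussian kernel and for every Matérn kernel.*

### 3.1 Grids in Fixed Dimension

The lower bounds in Theorem 3.1 follow by letting $\gamma\to0$ in the next result.

**Theorem 3.2 (Grids).** *Fix $n\ge2$, $\Delta\in(0,1)$ and $\gamma\in(0,1/2)$. Take the dataset $h\{0,\dots,M-1\}^n$, with $N=M^n$ and $\lambda=N^{-\gamma}$. Consider either of the following cases.*

*(a) The measure $\mu$ has a positive continuous density that is nonincreasing in $\|w\|$, and $h>0$ is fixed. Put $d=n$.*

*(b) The kernel is the Bessel kernel and $h=2\pi$. Put $d=n-1$.*

*Let $r_{\rm iid}=d-\gamma n$ and $r_{\rm ort}=d-\frac{n-1}2-\gamma$. Then*

$$\liminf_{M\to\infty}\frac{I^{\rm iid}(\Delta)}{I^{\rm ort}(\Delta)}\ge\frac{r_{\rm iid}}{r_{\rm ort}}>1.$$

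*Moreover, for each fixed integer $j\ge1$ there is $m=(1+o(1))jn/(\lambda\Delta)$ such that, as $M\to\infty$,*

$$\mathbb P^{\rm iid}[\hat\Delta\ge\Delta]\le N^{1-jr_{\rm iid}+o(1)},\qquad \mathbb P^{\rm ort}[\hat\Delta\ge\Delta]\ge N^{-jr_{\rm ort}-o(1)}.$$

For large fixed $j$, the loss is thus visible with $m\ll N$ features and polynomially small failure probabilities.

The mechanism is aliasing. A frequency close to the dual lattice gives a feature that is almost constant on the grid, and enough such features create a spurious large eigenvalue. In case (a), placing $n$ independent frequencies near the lattice imposes $n^2$ conditions. The lattice contains an orthogonal basis, so an orthogonal block has to meet only $n(n+1)/2$.

These examples concern rare events, and $\|\mathbf K\|$ is much smaller than $\lambda N$ in them. They make no claim about typical errors.

**Remark 3.3.** Coupling the norms, as Reid et al. (2025) do, cannot remove the loss. For any joint law of the norms in a block, independent of the directions, the conclusions of case (a) hold on a suitable rectangular grid.

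### 3.2 Pointwise Accuracy on the Same Grids

The criterion $B$ can favor orthogonal features on these datasets.

**Proposition 3.4.** *Consider the Gaussian kernel and the grids of Theorem 3.2.*

1. *For every $n\ge2$ and every sufficiently small $h$, we have $B^{\rm ort}<B^{\rm iid}$ for all large $M$.*
2. *Suppose that $n=2$ and $h$ is arbitrary, or that $n\equiv2\pmod 4$ and $h$ is sufficiently large. Then orthogonal features have strictly smaller MSE at every off-diagonal entry.*

Hence the comparison of bounds through $B$ cannot be upgraded to a general comparison of failure probabilities, even for the Gaussian kernel.

## 4 THE PRICE IN HIGH DIMENSION

### 4.1 Bounded Functions of a Random Basis

For a Borel function $F$ on $S^{n-1}$, write $\operatorname{osc}F=\sup F-\inf F$. Let $p_n(b)$ be the least $p\ge1$ such that

$$\mathbb E\exp\sum_{i=1}^nF(u_i)\le\Big(\int e^{pF}d\sigma\Big)^{n/p}\tag{1}$$

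whenever $\operatorname{osc}F\le b$. Independent directions satisfy (1) with $p=1$.

Barthe et al. (2011), extending Carlen, Lieb and Loss (2004), proved (1) with $p=2$ for all $F$. The exponent two is forced by functions that concentrate on tiny sets, a phenomenon that goes back to Carlen, Lieb and Loss. Theorem 3.2 realizes it with kernel matrices. A bound on the oscillation changes the answer.

**Theorem 4.1.** *For every $b>0$ there is a constant $C_b$ such that, for all $n\ge2$,*

$$1+\frac3{n+1}\ \le\ p_n(b)\ \le\ 1+C_b\frac{\log n}n.$$

The function $F$ need not be smooth or monotone, and it may depend on all coordinates. For example, let $S$ be any set of measure $\alpha$, and let $\beta>\alpha$ have odds at most $e^b$ times those of $\alpha$. Markov's inequality and (1) give

$$\mathbb P\big[\#\{i:u_i\in S\}\ge\beta n\big]\le\exp\big(-n\,\mathrm{kl}(\beta\|\alpha)/p_n(b)\big),$$

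where $\mathrm{kl}$ is the binary relative entropy. This is the Chernoff bound for independent points, with asymptotically the same constant.

Among related results, Goldstein et al. (2017) bound the variance of such sums. Einav (2016) improves the entropy inequality of Carlen, Lieb and Loss for the coordinates of one unit vector, under additional conditions on the distribution. Klartag and Regev (2011) show that a random hyperplane samples a set accurately, and we borrow their combination of spherical harmonics and hypercontractivity.

Our proof reveals one basis vector at a time. The identity $\sum_iu_iu_i^\top=I$ cancels the main error of each step. If some basis vector would distort the remaining sphere unusually, we reveal it first and pay for it with Busemann's intersection inequality.

### 4.2 Consequence for Spectral Approximation

**Theorem 4.2.** *Fix $L,\eta>0$. There is $C=C(L/\eta)$ such that for every $n\ge2$, RBF kernel, dataset and $\lambda,\Delta>0$ satisfying $I^{\rm iid}(\Delta)\le L\lambda$,*

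$$I^{\rm ort}(\Delta+\eta)\ge\frac{I^{\rm iid}(\Delta)}{1+C\log n/n}.$$

The matrix Bernstein argument of Avron et al. (2017) gives $I^{\rm iid}(\Delta)\ge\frac38\lambda\Delta^2$ for $\Delta\le1$. For fixed $\Delta$, the hypothesis therefore says that the dataset is within a constant factor of the hardest possible. The hypothesis cannot be dropped: on the grids of Theorem 3.2, $I^{\rm iid}/\lambda$ is unbounded and the loss persists in every dimension.

## 5 KERNEL RIDGE REGRESSION

Our last example concerns expected risk. As in Choromanski et al. (2018), the risk $\mathcal R$ is the mean squared difference between the fitted and true values on the dataset. For noiseless labels $\mathbf f$, the fitted vector is $\hat{\mathbf K}(\hat{\mathbf K}+\lambda N\mathbf I)^{-1}\mathbf f$.

**Proposition 5.1.** *Let $n\ge3$ be odd, let $m=n(n+1)/2$, and use the Gaussian kernel. Put*

$$Y=\{\pm e_i\}\cup\{(\pm e_i\pm e_j)/\sqrt2:i<j\}.$$

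*Take the dataset $\varepsilon Y$, the noiseless label $y_1y_2$ at $\varepsilon y$, and $\lambda=\varepsilon^6$. As $\varepsilon\to0$, every off-diagonal entry satisfies $\mathrm{MSE}^{\rm ort}/\mathrm{MSE}^{\rm iid}\to3/(n+2)$, whereas*

$$\mathbb E\,\mathcal R^{\rm iid}\to0,\qquad\liminf\mathbb E\,\mathcal R^{\rm ort}>0.$$

Both effects come from $\sum_iu_iu_i^\top=I$. This identity reduces the variance, but it also makes different blocks share a linear combination of their quadratic features, which wastes rank.

## 6 CONCLUSION

Pointwise superiority of orthogonal features does not imply superiority in spectral error or regression risk. For spectral approximation at high confidence, the worst-case price is exactly two. It tends to one or less on hard datasets in high dimension, given any fixed slack in the accuracy.

We have not determined the exact worst-case price for the Gaussian kernel, which lies in $[2n/(n+1),2]$. We also leave open whether the logarithm in Theorem 4.1 is needed, and how fast $b$ may grow while $p_n(b)\to1$.

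# APPENDIX: The Price of Orthogonality in Random Features

Norms of functions on the sphere are taken with respect to $\sigma$. We use the following case of Barthe et al. (2011, Proposition 9). For $n\ge2$ and nonnegative Borel functions $g_i$,

$$\mathbb E\prod_{i=1}^ng_i(u_i)\le\prod_{i=1}^n\|g_i\|_2.\tag{2}$$

It is stated there on $SO(n)$. Changing the sign of one column gives it on the other component of $O(n)$.

## 7 Proofs of results from Section 3

### 7.1 Proof of Theorem 3.1

Let $\Xi$ be the family of functions

$$\xi(w)=\pm\,a^\top\mathbf W(\mathbf Z(w)-\mathbf K)\mathbf Wa,\qquad\|a\|=1.$$

It is compact in the supremum norm, and $\hat\Delta=\max_{\xi\in\Xi}\frac1m\sum_i\xi(w_i)$. Each $\xi$ has mean zero. It has oscillation at most $1/\lambda$, since $0\preceq\mathbf W\mathbf Z(w)\mathbf W\preceq\mathbf I/\lambda$.

Write $\Lambda_\xi(\theta)=\log\mathbb E_\mu e^{\theta\xi}$. Cramér's theorem for closed half-lines (Dembo and Zeitouni, 1998, Corollary 2.2.19) says that the iid event $\frac1m\sum_i\xi(w_i)\ge\Delta$ has rate $\sup_{\theta\ge0}(\theta\Delta-\Lambda_\xi(\theta))$. Hence

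$$I^{\rm iid}(\Delta)\le\sup_{\theta\ge0}\big(\theta\Delta-\Lambda_\xi(\theta)\big)\quad\text{for every }\xi\in\Xi.\tag{3}$$

**Lemma 7.1.** *Let $b\in(0,\infty]$ and $p\ge1$. Suppose that (1) holds for all bounded $F$ with $\operatorname{osc}F\le b$. Then*

$$I^{\rm ort}(\Delta)\ge\frac1p\inf_{\xi\in\Xi}\ \sup_{0\le\theta\le b\lambda}\big(\theta\Delta-\Lambda_\xi(\theta)\big).$$

*Proof.* For finite $\theta\in[0,b\lambda]$, put $F(u)=\log\mathbb E_Re^{\theta\xi(Ru)/p}$. Then $\operatorname{osc}F\le b$, and Jensen's inequality gives $e^{pF(u)}\le\mathbb E_Re^{\theta\xi(Ru)}$. Integrate out the norms, apply (1) to each block, and use Markov's inequality. This yields

$$\mathbb P^{\rm ort}\Big[\frac1m\sum_i\xi(w_i)\ge t\Big]\le\exp\Big(-\frac mp\big(\theta t-\Lambda_\xi(\theta)\big)\Big).$$

Let $c$ be smaller than the infimum in the lemma. For each $\xi$, choose an admissible $\theta$ and $\eta_\xi>0$ with $\theta(\Delta-\eta_\xi)-\Lambda_\xi(\theta)>c$. Finitely many of the open balls with center $\xi$ and radius $\eta_\xi$ cover $\Xi$.

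If $\hat\Delta\ge\Delta$, one of these centers has empirical mean at least $\Delta-\eta_\xi$. A union bound gives $I^{\rm ort}(\Delta)\ge c/p$. ∎

By (2), the lemma applies with $b=\infty$ and $p=2$. Together with (3), this proves the inequality in Theorem 3.1. The other assertions follow from Theorem 3.2, since Gaussian and Matérn Fourier densities satisfy condition (a). ∎

### 7.2 Proof of Theorem 3.2

Constants here do not depend on $M$ or $m$. Put $\kappa=\|\mathbf K\|/N$ and $\tau=\lambda\Delta=\Delta M^{-\gamma n}$. Note that $r_{\rm ort}>0$ and $r_{\rm iid}-r_{\rm ort}=(n-1)(\frac12-\gamma)>0$.

**Step 1: $\kappa\le CM^{-d}$.** We have $a^\top\mathbf Ka=\int|g|^2d\mu$, where $g(w)=\sum_xa_xe^{i\langle w,x\rangle}$. The function $g$ is periodic under $(2\pi/h)\mathbb Z^n$, and the mean of $|g|^2$ over a period is $\|a\|^2$.

In case (a), the density is bounded, integrable and radially nonincreasing, so its periodization is bounded. Thus $\|\mathbf K\|\le C$.

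In case (b), the restriction of $g$ to a line parallel to a coordinate axis has period one and at most $M$ Fourier terms. By Cauchy–Schwarz, $\sup|g|^2\le M\int_0^1|g|^2$ on that line. Cover the sphere by the $2n$ pieces on which $\pm w_i\ge n^{-1/2}$. Each is a graph of bounded slope over a subset of $[-1,1]^{n-1}$. Integrating the one-dimensional bound gives $\|\mathbf K\|\le CM$.

In both cases $\kappa/\tau=O(M^{-r_{\rm iid}})$. Assume from now on that $M$ is large, so that $\kappa<\tau$.

**Step 2: iid features.** If $\hat\Delta\ge\Delta$, some unit vector $a$ satisfies $|a^\top(\hat{\mathbf K}-\mathbf K)a|\ge\tau N$. Since $\hat{\mathbf K}\succeq0$ and $\kappa<\tau$, the deviation is positive. Thus $\|\hat{\mathbf K}\|\ge\tau N$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For independent $N\times N$ matrices $0\preceq X_i\preceq\mathbf I$ with $\|\sum_i\mathbb EX_i\|=s\le t$, it gives $\mathbb P[\|\sum_iX_i\|\ge t]\le N(es/t)^t$. With $X_i=\mathbf Z(w_i)/N$,

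$$\mathbb P^{\rm iid}[\hat\Delta\ge\Delta]\le N(e\kappa/\tau)^{\tau m}.\tag{4}$$

Therefore $I^{\rm iid}(\Delta)\ge(1-o(1))\,r_{\rm iid}\,\tau\log M$.

**Step 3: orthogonal features.** Put $\varepsilon=1/\log M$ and $\rho=\varepsilon/(h\sqrt nM)$. Call a block *aliased* if $\|w_i-(2\pi/h)e_i\|\le\rho$ for all $i\le n$.

A Haar matrix lies within a fixed small multiple of $\rho$ from the identity with probability at least $c\rho^{n(n-1)/2}$. In case (a), all the norms lie within $\rho/2$ of $2\pi/h$ with probability at least $c\rho^n$. In case (b), they equal $2\pi/h$. So a block is aliased with probability at least

$$\alpha:=c'\rho^{\nu}=M^{-\nu-o(1)},\qquad\nu=n\Big(d-\frac{n-1}2\Big).$$

Since $\nu-\gamma n=nr_{\rm ort}$, we have $\alpha/\tau=M^{-nr_{\rm ort}-o(1)}$.

Let $a=N^{-1/2}(1,\dots,1)^\top$. For a frequency $w$ in an aliased block, every phase $\langle w,x\rangle$ is within $\varepsilon$ of $2\pi\mathbb Z$. Hence $a^\top\mathbf Z(w)a\ge N\cos^2\varepsilon$.

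Put $\tau'=(\tau+2\kappa)/\cos^2\varepsilon=(1+o(1))\tau$. If at least $\tau'k$ of the $k$ blocks are aliased, then

$$a^\top\hat{\mathbf K}a\ge(\tau+2\kappa)N\ge a^\top\mathbf Ka+\Delta\,a^\top(\mathbf K+\lambda N\mathbf I)a,$$

and so $\hat\Delta\ge\Delta$. The number of aliased blocks stochastically dominates a $\mathrm{Binomial}(k,\alpha)$ variable. For any integer $j$ with $\tau'k\le j\le k$, it follows that

$$\mathbb P^{\rm ort}[\hat\Delta\ge\Delta]\ge\binom kj\alpha^j(1-\alpha)^{k-j}\ge(k\alpha/j)^j(1-\alpha)^k.\tag{5}$$

Take $j=\lceil\tau'k\rceil$ and let $k\to\infty$. This gives

$$I^{\rm ort}(\Delta)\le\frac1n\Big(\tau'\log\frac{\tau'}\alpha-\log(1-\alpha)\Big)=(1+o(1))\,r_{\rm ort}\,\tau\log M,$$

which proves the first assertion.

For the second, fix $j$ and take $k=\lfloor j/\tau'\rfloor$. Then $\tau m\to jn$ and $k\alpha\to0$. Substituting in (4) and (5) gives the two stated bounds. ∎

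### 7.3 Proof of Remark 3.3

Choose a compact cube in $(0,\infty)^n$ to which the norms assign positive probability. Repeatedly bisect all its sides, keeping a closed subcube with at least a $2^{-n}$ fraction of the mass. The limit point $r$ satisfies $\mathbb P[\max_i|R_i-r_i|\le\rho]\ge c\rho^n$ for all small $\rho$.

Use the grid with spacing $2\pi/r_i$ in direction $i$. Step 1 holds for this lattice and Step 2 is unchanged. Step 3 applies with $r_ie_i$ in place of $(2\pi/h)e_i$, and with the largest spacing in the definition of $\rho$. ∎

### 7.4 Proof of Proposition 3.4

We use the covariance computation of Choromanski et al. (2018, Proposition 9.1). Let $q^{\rm ort}$ and $q^{\rm iid}$ be the densities of $w_1+w_2$ for two orthogonal and two independent frequencies. In both cases $w_1-w_2$ has the same law as $w_1+w_2$. Therefore, at $z=x-y$,

$$\mathrm{MSE}^{\rm ort}-\mathrm{MSE}^{\rm iid}=\frac{n-1}m\,c(z),\qquad c(z)=\int e^{i\langle\omega,z\rangle}(q^{\rm ort}-q^{\rm iid})(\omega)\,d\omega.$$

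Here $q^{\rm iid}$ is the density of $\mathcal N(0,2I)$. In the orthogonal case $\|w_1+w_2\|^2\sim\chi^2_{2n}$, so $q^{\rm ort}(\omega)\propto\|\omega\|^ne^{-\|\omega\|^2/2}$.

The periodization of $q^{\rm ort}-q^{\rm iid}$ is continuous. By Fejér's theorem, as $M\to\infty$,

$$\frac1N\sum_{x,y}c(x-y)\longrightarrow\Big(\frac{2\pi}h\Big)^n\sum_{\omega\in(2\pi/h)\mathbb Z^n}(q^{\rm ort}-q^{\rm iid})(\omega).$$

The term $\omega=0$ equals $-(4\pi)^{-n/2}$, and the sum of the other terms tends to zero as $h\to0$. This proves part 1.

For even $n$, the Fourier transform of $q^{\rm ort}$ is a positive multiple of $(-\nabla^2)^{n/2}e^{-\|z\|^2/2}$. This is $e^{-\|z\|^2/2}$ times a polynomial with leading term $(-1)^{n/2}\|z\|^n$. Thus $c(z)<0$ for large $\|z\|$ when $n\equiv2\pmod4$.

For $n=2$ and $t=\|z\|^2/2>0$, we get $c(z)=e^{-t}(1-t-e^{-t})<0$. ∎

## 8 Proofs of results from Section 4

### 8.1 Proof of Theorem 4.1

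Let $Tf(v)$ be the average of $f$ over $S^{n-1}\cap v^\perp$. We use three known facts.

**Eigenvalues** (see Klartag and Regev, 2011). On spherical harmonics of degree $k$, the operator $T$ is multiplication by a number $t_k$. It vanishes for odd $k$, and for even $k\ge2$,

$$t_k=(-1)^{k/2}\frac{1\cdot3\cdots(k-1)}{(n-1)(n+1)\cdots(n+k-3)}.$$

In particular $t_2=-1/(n-1)$ and $t_4=3/(n^2-1)$, and $|t_k|$ is nonincreasing along even $k$.

**Hypercontractivity** (Beckner, 1992). A spherical harmonic $Y$ of degree $k$ satisfies $\|Y\|_q\le(q-1)^{k/2}\|Y\|_2$ for $q\ge2$.

**Busemann's intersection inequality** (Busemann, 1953; see Gardner, 2006, Chapter 9, for star bodies). For $n\ge3$ and bounded Borel $g\ge0$,

$$\int(Tg)^n\,d\sigma\le\Big(\int g^{n/(n-1)}d\sigma\Big)^{n-1}.\tag{6}$$

For positive continuous $g$, this is the inequality for the star body with radial function $g^{1/(n-1)}$. The general case follows by approximation, since $T$ is a contraction on $L^n$.

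**Part I: the lower bound.** Take $F=\varepsilon Y$, where $Y$ has degree four and $\|Y\|_2=1$. As $\varepsilon\to0$, the logarithms of the two sides of (1) are

$$\tfrac12n\big(1+(n-1)t_4\big)\varepsilon^2+O(\varepsilon^3)\qquad\text{and}\qquad\tfrac12np\,\varepsilon^2+O(\varepsilon^3).$$

Hence $p\ge1+3/(n+1)$.

**Part II: one step of the induction.** From now on, $c$ and $C$ denote positive constants that depend only on $b$. For $\operatorname{osc}F\le b$, write

$$Z=\mathbb E\exp\sum_{i=1}^nF(u_i),\qquad\varphi(q)=\frac1q\log\int e^{qF}d\sigma,\qquad V=\operatorname{Var}_\sigma F.$$

Inequality (1) reads $\log Z\le n\varphi(p)$.

**Lemma 8.1.** *If $V\le n^{-6}$, then $\log Z\le n\varphi(1)+CV$.*

*Proof.* Write $e^{F-\varphi(1)}=1+g$. Then $\int g\,d\sigma=0$ and $\|g\|_2^2\le CV$. Expand $\mathbb E\prod_i(1+g(u_i))$.

The linear terms vanish. The quadratic terms total $\binom n2\langle g,Tg\rangle\le\binom n2t_4\|g\|_2^2\le\frac32\|g\|_2^2$. By (2), the terms of higher order total at most

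$$\sum_{j\ge3}\frac{(n\|g\|_2)^j}{j!}\le Cn^3V^{3/2}\le CV.\qquad∎$$

**Lemma 8.2.** *Let $n\ge3$ and $p_{n-1}(b)\le p\le3$. If $V\ge n^{-6}$, then*

$$\log Z\le(n-1)\varphi(p)+\varphi(1)+CV/n.$$

*Proof.* Adding a constant to $F$ changes both sides equally, so assume $\varphi(p)=0$. Put $f=e^{pF}$ and $A=e^{3b}$. Then $\int f\,d\sigma=1$, $A^{-1}\le f\le A$, and $\|f-1\|_2^2\le CV$.

Given $u_1=v$, the other columns form a Haar basis of $v^\perp$. By the assumption on $p$,

$$\mathbb E\Big[\exp\sum_{i\ge2}F(u_i)\ \Big|\ u_1=v\Big]\le\big(Tf(v)\big)^{(n-1)/p}.\tag{7}$$

Let $f_k$ be the degree-$k$ component of $f$, and define pointwise

$$G=f_2+(n-1)(Tf-1),\qquad H=\{G>1\}.$$

The degree-two terms cancel, so $G=(n-1)\sum_{k\ge4}t_kf_k$ in $L^2$. In particular,

$$\int G\,d\sigma=0,\qquad\|G\|_2\le C\sqrt V/n.\tag{8}$$

*The set $H$ is small.* Let $s=\log A/\log(A+1)<1$, and fix an even integer $\ell\ge8/(1-s)$. Split $G=G'+G''$, where $G'$ contains the degrees up to $\ell$. Hypercontractivity gives $\|G'\|_\ell\le C/n$. Also $\|G''\|_2\le(n-1)|t_{\ell+2}|A\le Cn^{-\ell/2}$. By Markov's inequality,

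$$\sigma(H)\le(2\|G'\|_\ell)^\ell+4\|G''\|_2^2\le Cn^{-\ell}.\tag{9}$$

*Choosing the column to reveal.* The function $f_2$ is a traceless quadratic form, so $\sum_if_2(u_i)=0$ for every orthonormal basis. Every basis therefore satisfies

$$1\le\sum_i\mathbf 1_H(u_i)+\frac1n\sum_i\mathbf 1_{H^c}(u_i)\,e^{f_2(u_i)/p}.$$

Indeed, either some column lies in $H$, or the second term is at least one by the AM–GM inequality. Multiply by $\exp\sum_iF(u_i)$ and take expectations. Exchangeability of the columns and (7) give $Z\le Z_1+Z_2$, where

$$Z_1=n\int_He^F(Tf)^{(n-1)/p}d\sigma,\qquad Z_2=\int_{H^c}e^Fe^{f_2/p}(Tf)^{(n-1)/p}d\sigma.$$

*Bounding $Z_2$.* We have $Tf\le e^{Tf-1}$. We also have $e^x\le1+x+x^2$ for $x\le1$, and this polynomial is positive everywhere. Thus

$$Z_2\le\int_{H^c}e^Fe^{G/p}d\sigma\le\int e^F\Big(1+\frac Gp+\frac{G^2}{p^2}\Big)d\sigma\le\int e^Fd\sigma+\frac{CV}n.$$

The last step uses (8), the bound $e^F\le A$, and $\int e^FG\,d\sigma=\operatorname{Cov}(e^F,G)\le C\sqrt V\,\|G\|_2$.

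*Bounding $Z_1$.* Put $g=(f-A^{-1})/(1-A^{-1})$. Then $0\le g\le A+1$ and $\int g\,d\sigma=1$, so (6) gives $\int(Tg)^nd\sigma\le A+1$.

The function $y\mapsto\log(A^{-1}+(1-A^{-1})e^y)$ is convex. It vanishes at $0$ and equals $\log A$ at $\log(A+1)$, so it is at most $sy$ between these points. Consequently

$$\max(1,Tf)\le\max(1,Tg)^s.$$

By Hölder's inequality and (9),

$$Z_1\le nA\int_H\max(1,Tg)^{sn}d\sigma\le nA(A+2)\,\sigma(H)^{1-s}\le Cn^{-7}\le\frac{CV}n.$$

Since $\int e^Fd\sigma\ge A^{-1}$, the two bounds give $\log Z\le\varphi(1)+CV/n$. ∎

**Part III: the induction.** We first control $\varphi'$. Let $\sigma_t$ be the probability measure proportional to $e^{tF}\sigma$. Then

$$\varphi'(q)=\int_0^1t\,\operatorname{Var}_{\sigma_{tq}}(F)\,dt.$$

The density of $\sigma_t$ with respect to $\sigma_{t'}$ lies between $e^{-b|t-t'|}$ and $e^{b|t-t'|}$. The variances obey the same comparison, because $\operatorname{Var}F=\min_x\mathbb E(F-x)^2$. So for $q,q'\in[1,3]$,

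$$\varphi'(q)\ge cV,\qquad\varphi'(q)\le e^{b|q-q'|}\varphi'(q').\tag{10}$$

Put $D=e^{2b}$, and define $\delta_n>0$ by

$$\delta_ne^{D\delta_n}=\Gamma\,\frac{\log n}n.$$

Choose $\Gamma=\Gamma(b)$ so large that $\delta_2,\delta_3\ge1$ and $c\Gamma e^{-D}\ge C$. Here $c$ is the constant in (10), and $C$ is the larger of the constants in the two lemmas. Neither depends on $\Gamma$.

We prove by induction that $p_n(b)\le1+\delta_n$. This suffices, since $\delta_n\le\Gamma\log n/n$.

If $\delta_n\ge1$, the claim follows from (2). Otherwise $n\ge4$ and $\delta_n\le\delta_{n-1}\le2\delta_n<2$. Put $p=1+\delta_{n-1}$.

Suppose first that $V\le n^{-6}$. By (10),

$$n\big(\varphi(1+\delta_n)-\varphi(1)\big)\ge cn\delta_nV\ge c\Gamma e^{-D}V\ge CV,$$

and Lemma 8.1 gives $\log Z\le n\varphi(1+\delta_n)$.

Now suppose that $V>n^{-6}$, and let $\zeta=\min_{[1,p]}\varphi'\ge cV$. By (10), the maximum of $\varphi'$ on $[1,p]$ is at most $e^{2b\delta_n}\zeta\le(1+D\delta_n)\zeta$. Hence

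$$(n-1)\varphi(p)+\varphi(1)-n\varphi(1+\delta_n)\le\zeta\big[(n-1)(\delta_{n-1}-\delta_n)(1+D\delta_n)-\delta_n\big].\tag{11}$$

Convexity of $xe^{Dx}$ gives

$$(n-1)(\delta_{n-1}-\delta_n)(1+D\delta_n)e^{D\delta_n}\le\Gamma\log(n-1)-\Gamma\frac{n-1}n\log n\le\delta_ne^{D\delta_n}-\frac\Gamma n.$$

So the right side of (11) is at most $-c\Gamma e^{-D}V/n\le-CV/n$. Lemma 8.2 now gives $\log Z\le n\varphi(1+\delta_n)$, which completes the induction. ∎

### 8.2 Proof of Theorem 4.2

Put $b=L/\eta$, and fix $\xi\in\Xi$. The function $\psi(\theta)=\theta\Delta-\Lambda_\xi(\theta)$ is concave, with $\psi(0)=0$.

If $\psi(b\lambda)\ge0$, then $\psi(b\lambda)+b\lambda\eta\ge L\lambda\ge I^{\rm iid}(\Delta)$. Otherwise $\psi$ is negative beyond $b\lambda$. Its supremum over $\theta\ge0$ is then attained in $[0,b\lambda]$, and it is at least $I^{\rm iid}(\Delta)$ by (3). In both cases,

$$\sup_{0\le\theta\le b\lambda}\big(\theta(\Delta+\eta)-\Lambda_\xi(\theta)\big)\ge I^{\rm iid}(\Delta).$$

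Apply Lemma 7.1 at level $\Delta+\eta$ with $p=p_n(b)$, and then Theorem 4.1. ∎

## 9 Proof of the result from Section 5

### 9.1 Proof of Proposition 5.1

**Kernel entries.** As $z\to0$, we have $\cos\langle w,z\rangle=1-\frac12\langle w,z\rangle^2+O(\|z\|^4)$ in $L^2$. For a unit vector $e$, the variance of $\langle w,e\rangle^2$ is $2$. For two frequencies in one block,

$$\mathbb E\,\langle w_1,e\rangle^2\langle w_2,e\rangle^2=\frac{n^2}{n(n+2)},$$

so their covariance is $-2/(n+2)$. The ratio of the MSEs therefore tends to $1-\frac{n-1}{n+2}=\frac3{n+2}$.

**The regression problem.** Let $\|\cdot\|_Y$ be the root mean square norm on $Y$, and let $f(y)=y_1y_2$. The sine features receive zero weight, because $Y=-Y$ and $f$ is even. The fit is therefore $\sum_i\beta_ic_i$, where $c_i(y)=\cos(\varepsilon\langle w_i,y\rangle)$ and $\beta$ minimizes

$$\Big\|f-\sum_i\beta_ic_i\Big\|_Y^2+\lambda m\|\beta\|^2.\tag{12}$$

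The risk is the first term. For fixed frequencies we have, on $Y$,

$$c_i=\alpha_i-\tfrac12\varepsilon^2q_i+O(\varepsilon^4),$$

where $\alpha_i=1-\varepsilon^2\|w_i\|^2/(2n)$ and $q_i$ is the traceless part of the form $\langle w_i,y\rangle^2$. Quadratic forms are determined by their values on $Y$. They form a space of dimension $m$, which contains the constant $1=\|y\|^2$.

**Iid features.** The constant function and a basis of harmonic quadratics in $w$ are linearly independent on $\mathbb R^n$. The determinant of the $m$ vectors $(1,q_i)$ is thus a nonzero polynomial in the frequencies, and it is almost surely nonzero.

For small $\varepsilon$ we can then solve $\sum_i\beta_i\alpha_i=0$ and $-\frac12\varepsilon^2\sum_i\beta_iq_i=f$ with $\|\beta\|=O(\varepsilon^{-2})$. At this $\beta$, the value of (12) is $O(\varepsilon^2)$. So the risk tends to zero almost surely. It is always at most $\|f\|_Y^2$, so its expectation also tends to zero.

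**Orthogonal features.** There are $k=(n+1)/2\ge2$ blocks. Let $\mathcal V$ be the span of the $m$ forms $\langle u_i,y\rangle^2$. The forms in each block sum to $1$, so $1\in\mathcal V$ and $\dim\mathcal V\le m-k+1<m$.

Comparing (12) with its value at $\beta=0$ shows that the minimizer has norm $O(\varepsilon^{-3})$. Each $c_i$ is within $O(\varepsilon^4)$ of $\mathcal V$, so the fit is within $O(\varepsilon)$ of $\mathcal V$. By Fatou's lemma,

$$\liminf_{\varepsilon\to0}\mathbb E\,\mathcal R^{\rm ort}\ge\mathbb E\,\operatorname{dist}_Y(f,\mathcal V)^2.$$

Suppose that the right side were zero. By rotation invariance, each rotation of $f$ would lie in $\mathcal V$ almost surely. Finitely many such rotations span the traceless forms. Together with $1\in\mathcal V$, this would force $\dim\mathcal V=m$, a contradiction. ∎
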